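# THE PRICE OF STABILITY IN THE NORMAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Call an estimator $L$-stable if its fitted values are an $L$-Lipschitz function of the response. We study what this requirement costs in the normal linear model with fixed design, known error variance, and squared prediction loss. For $L>1$ and any estimator, there is an $L$-stable penalized least squares estimator whose risk is no greater at any parameter value, once the error standard deviation is multiplied by $1-1/L$. A converse holds for every $L$-stable estimator. Hence, in any sequence of problems, stability multiplies the critical noise level for a given rate by exactly $1-1/L$. If the noise level is left unchanged, the minimax risk over any star-shaped set grows by a factor of at most $2L\log\{L/(L-1)\}-1$, and the excess of this factor over one is at most $3/2$ times the best possible. At the cost of a factor $2L-1$ in risk, the first result extends to all errors dominated by the normal in the convex order. The bounds do not depend on the dimension or the design. The penalties need not be separable or easy to compute.

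*Key words and phrases:* Complete class, concave penalty, continuity, maximum a posteriori estimation, minimax risk, optimal transport, shrinkage estimation.

## 1. Introduction

Stability has guided the design of shrinkage estimators since Breiman (1996) contrasted the erratic response of subset selection to small changes in the data with that of ridge regression. Fan and Li (2001) placed continuity beside sparsity and near-unbiasedness among the aims of a penalty. Zhang (2010) made the aim quantitative by limiting the concavity of the penalty. Some concavity is useful, since convex penalties can fall short of the Bayes risk (Celentano and Montanari (2022)).

The same tension arises with shrinkage priors. Armagan, Dunson, and Lee (2013) derived two estimators from the generalized double Pareto (GDP) prior: a posterior mean that imitates model averaging, and a posterior mode that thresholds. For orthogonal designs they identified hyper-parameters that make the mode continuous, and observed that a wider threshold then brings more bias in large coefficients. This leaves open whether the loss is due to the prior or to stability itself. One would also like to know whether a stable mode, under some other penalty, can be as accurate as the posterior mean, or as any other estimator.

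Several lines of work bear on these questions. Gribonval (2011) showed that a posterior mean is itself a penalized least squares estimator, but its Lipschitz constant can be arbitrarily large. $Q$-aggregation (Dai, Rigollet, and Zhang (2012), Bellec (2018)) uses a convex criterion to compete with a finite list of affine estimators, with a remainder logarithmic in the length of the list. Soloff, Barber, and Willett (2024) and Barber and Samworth (2026) give stability guarantees for ensembles of an arbitrary algorithm. Closest in aim are Chakraborty, Luo, and Barber (2026), who bound minimax rates under constraints on the influence of one observation, and determine them in several mean estimation problems. We know of no earlier result that prices stability for all estimators and all parameter sets at once.

We give such a result for normal errors of known variance and squared prediction loss. We show that (i) for $L>1$, every estimator is dominated by an $L$-stable penalized least squares estimator operating at $1-1/L$ times the noise level; (ii) this factor is the exact shift in the critical noise level of every problem; (iii) the risk of a stable estimator can be bounded by a weighted average of unrestricted risks, in an inequality that covers convex penalties and is sharp for them; (iv) over star-shaped sets, the worst-case relative increase in minimax risk is of order $1/L$ for large $L$, and is asymptotic to $2\log\{1/(L-1)\}$ as $L\downarrow1$; and (v) the first result holds for a wide class of non-normal errors, up to a factor $2L-1$.

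The transformation behind (i) is the Yosida regularization of convex analysis. It is closely related to the quadratic envelope studied by Carlsson (2019), and to the conversion of discontinuous shrinkage rules into continuous ones by Yukawa (2024). The proof of (iii) uses a smoothed step of the scheme of Jordan, Kinderlehrer, and Otto (1998). It adapts the convexity argument by which Fathi, Gozlan, and Prod'homme (2020) reproved the contraction theorem of Caffarelli (2000). Our contribution is the risk comparisons and their converses.

## 2. Stable Estimators

Let $y=\theta+\sigma z$, where $\theta\in\mathbb R^n$, $z\sim \mathrm N(0,I_n)$, and the noise level $\sigma$ is known. The risk of an estimator $\delta$ is
$$R(\theta,\delta;\sigma)=\mathbb E\|\delta(\theta+\sigma z)-\theta\|^2 .$$
In regression $\theta=X\beta$, and this is the prediction risk. By sufficiency one may then work in the column space of $X$, so our results apply to every design.

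For $L\ge1$, an estimator $f$ is *$L$-stable* if $\|f(y)-f(y')\|\le L\|y-y'\|$ for all $y,y'$. Least squares is $1$-stable. Throughout we write
$$a=1/L,\qquad \nu=1-1/L .$$
Let $r(\Theta,\sigma)$ be the minimax risk over a set $\Theta$, and let $r_L(\Theta,\sigma)$ be the minimax risk among $L$-stable estimators.

Let $\mathcal P_L$ be the class of estimators
$$f(y)=\arg\min_x\left\{\tfrac12\|y-x\|^2+\mathrm{pen}(x)\right\}\tag{2.1}$$
for which $\mathrm{pen}(x)+\nu\|x\|^2/2$ is convex, proper, and lower semicontinuous, with $+\infty$ allowed as a value. The criterion in (2.1) is then strongly convex, and $\mathcal P_1$ corresponds to convex penalties. By the duality between strong convexity and smoothness (Rockafellar and Wets (1998, Proposition 12.60)), $\mathcal P_L$ is exactly the set of $L$-Lipschitz gradients of convex functions. All our upper bounds are attained within $\mathcal P_L$, while our lower bounds hold for all $L$-stable estimators.

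For an orthonormal design, the GDP mode has penalty $\sigma^2(\alpha+1)\sum_j\log(\sigma\eta+|x_j|)$. If $\eta>\sqrt{\alpha+1}$, it belongs to $\mathcal P_L$ with $\nu=(\alpha+1)/\eta^2$. At the value $\eta=\sqrt{\alpha+1}$ singled out by Armagan, Dunson, and Lee (2013), it is continuous but has infinite slope at the threshold. Continuity alone is a weak requirement. The posterior mean under equal prior masses at $\pm A$ is smooth, yet its slope at zero is $A^2/\sigma^2$.

Call $\delta$ a *gradient rule* if $\delta(y)\in\partial F(y)$ for all $y$, for some convex $F:\mathbb R^n\to\mathbb R$. A global minimizer of (2.1) under any penalty is a gradient rule, with
$$F(y)=\max_x\{\langle x,y\rangle-\|x\|^2/2-\mathrm{pen}(x)\}.$$
This covers subset selection and the GDP mode for any design. The posterior mean under a prior $\pi$ at noise level $\tau$ is also a gradient rule, with
$$F(y)=\tau^2\log\int\exp\left\{\frac{\langle y,\theta\rangle-\|\theta\|^2/2}{\tau^2}\right\}\pi(d\theta).$$
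Gradient rules can be stabilized explicitly, and the comparison holds for each realization of the errors.

**Proposition 1.** *Let $L>1$, let $\delta$ be a gradient rule, and let $F^*$ be the convex conjugate of its function $F$. Let $f\in\mathcal P_L$ have penalty $\nu\{F^*(x)-\|x\|^2/2\}$. Then, for all $\theta,\epsilon\in\mathbb R^n$,*
$$\|f(\theta+\nu\epsilon)-\theta\|\le\|\delta(\theta+\epsilon)-\theta\| .$$

*Proof.* The first-order condition in (2.1) says that $x=f(y)$ if and only if
$$y=\nu u+ax\quad\text{for some }u\text{ with }x\in\partial F(u).\tag{2.2}$$
Put $e=f(\theta+\nu\epsilon)-\theta$ and $e_0=\delta(\theta+\epsilon)-\theta$. Solving (2.2) for $u$ gives
$$\theta+e\in\partial F\left(\theta+\epsilon-\frac{e}{L-1}\right).\tag{2.3}$$
We also have $\theta+e_0\in\partial F(\theta+\epsilon)$. Monotonicity of $\partial F$ yields $\langle e,e-e_0\rangle\le0$, so $\|e\|\le\|e_0\|$. ∎

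By (2.2), $\delta(u)=0$ implies $f(\nu u)=0$, and $\delta(u)=u$ implies $f(u)=u$. In particular, hard thresholding becomes the firm thresholding of Gao and Bruce (1997).

## 3. Trading Noise for Stability

### 3.1. The exchange rate

The comparison extends to arbitrary estimators, and it can be reversed. Section 7 contains the proofs not given in the text.

**Theorem 1.**

1. *Let $L>1$. For every estimator $\delta$ and every $\tau>0$, there is an $f\in\mathcal P_L$ such that*
$$R(\theta,f;\nu\tau)\le R(\theta,\delta;\tau)\quad\text{for all }\theta\in\mathbb R^n .$$
2. *Let $L\ge1$ and $\nu<q\le1$. For every $L$-stable $f$, there is an estimator $\delta$ such that*
$$R(\theta,\delta;\sigma/q)\le\frac{R(\theta,f;\sigma)}{L^2(q-\nu)^2}\quad\text{for all }\theta\in\mathbb R^n .$$

The first part has leading constant one and no remainder. Since it holds at every $\theta$, any adaptation property or oracle inequality for the risk of $\delta$ passes to $f$. Multiplying the noise level by $\nu$ amounts to multiplying the number of replicates of the design by $\nu^{-2}$. With $24\%$ more replicates, for example, any estimator can be replaced by a $10$-stable one that is nowhere worse.

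The two parts meet at the same constant.

**Corollary 1.** *Let $L>1$, let $\Theta_k\subset\mathbb R^{n_k}$ be any nonempty sets, and let $\rho_k>0$. With $\sup\emptyset=0$, define the critical noise levels*
$$\sigma^*=\sup\{\sigma:r(\Theta_k,\sigma)=O(\rho_k)\},\qquad \sigma_L^*=\sup\{\sigma:r_L(\Theta_k,\sigma)=O(\rho_k)\}.$$
*Then $\sigma_L^*=(1-1/L)\sigma^*$. The same holds with $o$ in place of $O$.*

*Proof.* If $\sigma$ lies in the first set, then $\nu\sigma$ lies in the second, by part 1. If $\sigma$ lies in the second, then $\sigma/q$ lies in the first for every $q\in(\nu,1]$, by part 2. ∎

### 3.2. Sparsity and near-unbiasedness

The converse shows that a conflict between thresholding and bias is present for every stable estimator, separable or not.

**Proposition 2.** *Fix $L\ge1$ and $b\ge1$. Let $1\le s=o(p)$ and $t=\{2\log(p/s)\}^{1/2}$. Let $\Theta$ consist of the vectors in $\mathbb R^p$ with at most $s$ nonzero entries, each at least $bt$ in absolute value. Then, as $p\to\infty$,*
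$$\frac{r_L(\Theta,1)}{st^2}\to\{1-(L-1)(b-1)\}_+^2 .$$

Hard thresholding attains risk $o(st^2)$ for every $b>1$. An $L$-stable estimator can do so only if $b\ge L/(L-1)$, whatever prior or penalty it comes from. Hence $\nu$ in part 1 of Theorem 1 cannot be replaced by a larger number, even if the risk may be multiplied by a constant.

## 4. Stability at a Fixed Noise Level

### 4.1. Averaging over noise levels

Theorem 1 compares a stable estimator at level $\sigma$ with an unrestricted one at level $\sigma/\nu$. This is wasteful when the risk varies gradually with the noise, and it says nothing about convex penalties. The next result replaces the level $\sigma/\nu$ by an average over the levels between $\sigma$ and $\sigma/\nu$. Note that $L(2q-\nu)$ is a probability density on $(\nu,1)$.

**Theorem 2.** *Let $L\ge1$ and $\sigma>0$, and let $\delta_q$, $\nu<q<1$, be any jointly measurable family of estimators. There is an $f\in\mathcal P_L$ such that*
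$$R(\theta,f;\sigma)\le\int_\nu^1L(2q-\nu)\,R(\theta,\delta_q;\sigma/q)\,dq\quad\text{for all }\theta\in\mathbb R^n.\tag{4.1}$$
*Moreover, for every nonempty $\Theta\subset\mathbb R^n$,*
$$\sup_{\nu<q\le1}L^2(q-\nu)^2\,r(\Theta,\sigma/q)\le r_L(\Theta,\sigma)\le\int_\nu^1L(2q-\nu)\,r(\Theta,\sigma/q)\,dq.\tag{4.2}$$

**Remark 1.** For $L=1$ the weight is $2q$, and the penalty is convex. In this case the upper bound in (4.2) is asymptotically an equality for the sets $\Theta_N$ constructed in the proof of Theorem 3.

### 4.2. Star-shaped parameter sets

A set $\Theta$ is star-shaped if $q\Theta\subset\Theta$ for $0\le q\le1$, possibly after a translation. Examples are convex sets, $\ell_r$ balls for all $r>0$, matrices or tensors of bounded rank, and the set $\{X\beta:\|\beta\|_0\le s\}$ for any design $X$. For $L>1$, define
$$\overline c(L)=2L\log\frac{L}{L-1}-1=1+\sum_{k\ge1}\frac{2L^{-k}}{k+1},$$
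$$\underline c(L)=2L^2\log\frac{L}{L-1}-2L=1+\sum_{k\ge1}\frac{2L^{-k}}{k+2}.$$

**Theorem 3.** *Let $L>1$.*

1. *Let $B:\mathbb R^n\to[0,\infty]$ satisfy $B(q\theta)\le B(\theta)$ for $0<q\le1$. If some estimator has risk at most $B(\theta)$ for all $\theta$, then some $f\in\mathcal P_L$ has risk at most $\overline c(L)B(\theta)$ for all $\theta$, at the same noise level. In particular, every star-shaped $\Theta$ satisfies*
$$r_L(\Theta,\sigma)\le\overline c(L)\,r(\Theta,\sigma).$$
2. *The supremum of $r_L(\Theta,\sigma)/r(\Theta,\sigma)$, over all $n$ and all compact star-shaped $\Theta\subset\mathbb R^n$ with more than one point, is at least $\underline c(L)$.*

Comparing the series gives $\overline c-1\le\frac32(\underline c-1)$ and $\overline c-\underline c\le1$. The worst-case ratio is therefore $2\log\{1/(L-1)\}+O(1)$ as $L\downarrow1$. Table 1 lists some values.

**Table 1.** The price of stability, paid in replicates or in minimax risk over star-shaped sets.

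| $L$ | 1.1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Replicates, $\nu^{-2}$ | 121 | 9 | 4 | 1.56 | 1.23 |
| Risk, upper bound $\overline c$ | 4.28 | 2.30 | 1.77 | 1.23 | 1.11 |
| Risk, worst-case lower bound $\underline c$ | 3.60 | 1.94 | 1.55 | 1.16 | 1.07 |

For every design and every sparsity level, some $10$-stable penalized least squares estimator thus comes within $11\%$ of the exact finite-sample minimax prediction risk.

**Remark 2.** A $1$-stable estimator is $L$-stable for every $L>1$. By part 2, convex penalties are therefore not minimax up to any universal constant over star-shaped sets. By part 1, penalties of concavity $\nu>0$ are, with a constant that grows only like $2\log(1/\nu)$.

## 5. Oracle Properties without Normality

Write $\xi\preceq \mathrm N(0,\sigma^2I_n)$ if $\mathbb Eg(\xi)\le\mathbb Eg(\sigma z)$ for all convex $g$. This holds for centered normal errors with any covariance matrix bounded by $\sigma^2I_n$. It also holds for independent centered errors bounded in absolute value by $\sigma\sqrt{2/\pi}$. More generally, van Handel (2025) shows that it holds for every centered sub-Gaussian vector, with $\sigma$ a universal multiple of the sub-Gaussian parameter.

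**Theorem 4.** *Let $L>1$. For every estimator $\delta$ and every $\tau>0$, there is a single $f\in\mathcal P_L$ such that, for all $\theta\in\mathbb R^n$ and all $\xi\preceq\mathrm N(0,\nu^2\tau^2I_n)$,*
$$\mathbb E\|f(\theta+\xi)-\theta\|^2\le(2L-1)R(\theta,\delta;\tau).$$
*If $L\le2$, the same estimator satisfies*
$$\left\{\mathbb E\|f(\theta+\xi)-\theta\|^2\right\}^{1/2}\le\inf_{\theta_0}\left[\|\theta-\theta_0\|+\{(2L-1)R(\theta_0,\delta;\tau)\}^{1/2}\right].$$

Taking $L=2$, any risk bound proved for normal errors and a correct model is inherited, within a factor of three, by a $2$-stable estimator at half the noise level. That estimator needs only an upper bound on the errors in the convex order. Misspecification adds to its root risk no more than the distance to the model.

## 6. Discussion

We have compared stable estimators with all others in the normal linear model. A Lipschitz constant $L>1$ multiplies every critical noise level by $1-1/L$, and strongly convex penalized least squares criteria suffice to achieve this. The cost in risk depends on how quickly the problem becomes harder as the noise increases. It is small over star-shaped sets, and it can be large near a sharp recovery threshold, as in Proposition 2.

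Some questions remain. We have not located the worst-case ratio between $\underline c(L)$ and $\overline c(L)$. Proposition 1 is explicit, but the upper bounds in the theorems are existence results, and a convex criterion may still be expensive to evaluate. Stability and loss refer here to fitted values, and we make no claim about exact zeros or the accuracy of individual coefficients under correlated designs.

## 7. Technical Details

The first lemma reduces the upper bounds to statements about Bayes risks, in the manner of Wald (1950). Let
$$\varrho(\theta,f)=\sup_\xi\mathbb E\|f(\theta+\xi)-\theta\|^2,$$
where $\xi$ ranges over a nonempty family of error distributions with uniformly bounded second moments. The family may consist of one normal distribution.

**Lemma 1.** *Let $B:\mathbb R^n\to[0,\infty]$. Suppose that every finitely supported prior $\pi$ satisfies*
$$\inf_{f\in\mathcal P_L}\int\varrho(\theta,f)\,\pi(d\theta)\le\int B\,d\pi .$$
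*Then some $f\in\mathcal P_L$ has $\varrho(\theta,f)\le B(\theta)$ for all $\theta$.*

*Proof.* We may assume that $B$ is finite somewhere. As the set of $L$-Lipschitz gradients of convex functions, $\mathcal P_L$ is convex and closed under locally uniform convergence. On it, $\varrho(\theta,\cdot)$ is finite, convex, and lower semicontinuous by Fatou's lemma. A bound on $\varrho(\theta,f)$ bounds $\|f(\theta)\|$. By the Arzelà–Ascoli theorem, the sets
$$K_{\theta,\zeta}=\{f\in\mathcal P_L:\varrho(\theta,f)\le B(\theta)+\zeta\},\qquad B(\theta)<\infty,\quad\zeta>0,$$
are therefore compact.

Fix $\zeta>0$ and a finite set $\Theta_0\subset\{B<\infty\}$. The vectors in $\mathbb R^{\Theta_0}$ that dominate $\varrho(\cdot,f)$ for some $f\in\mathcal P_L$ form a convex set, which is closed under increasing any coordinate. If this set omitted $B+\zeta$, a separating hyperplane would give a prior $\pi$ on $\Theta_0$ with $\int\varrho(\theta,f)\pi(d\theta)\ge\int B\,d\pi+\zeta$ for all $f$. This contradicts the hypothesis. The sets $K_{\theta,\zeta}$ thus have the finite intersection property, and so have a common element. ∎

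*Proof of Theorem 1.* For part 1, let $\pi$ be finitely supported, and apply Proposition 1 to its posterior mean at noise level $\tau$. The Bayes risk of the resulting $f$ at level $\nu\tau$ is at most that of the posterior mean at level $\tau$, which is at most that of $\delta$. Apply Lemma 1 with $B(\theta)=R(\theta,\delta;\tau)$.

For part 2, note that $L(1-q)<1$. The map $x\mapsto f\{qy+(1-q)x\}$ is then a contraction. Let $\delta(y)$ be its fixed point, which is continuous in $y$. If $y=\theta+\sigma z/q$ and $e=\delta(y)-\theta$, then $\theta+e=f\{\theta+\sigma z+(1-q)e\}$. Hence
$$\|e\|\le\|f(\theta+\sigma z)-\theta\|+L(1-q)\|e\| .$$
Since $1-L(1-q)=L(q-\nu)$, the result follows. ∎

For Theorem 2 we rescale so that $\sigma=1$. Let $\theta$ have a finitely supported prior, and put $Y_q=q\theta+z$ and $Y=Y_1$. Let $\mu_q$ be the density of $Y_q$, let $\gamma$ be the standard normal density, and let $\phi_h$ be the $\mathrm N(0,hI_n)$ density. Define
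$$m_q(y)=\mathbb E(\theta\mid Y_q=y),\qquad M(q)=\mathbb E\|m_q(Y_q)-\theta\|^2,\qquad V=\mathbb E\|\theta\|^2 .$$
Write $D$ for Kullback–Leibler divergence, $W_2$ for quadratic Wasserstein distance, and $I(q)$ for the mutual information between $\theta$ and $Y_q$. Direct calculation gives
$$D(\mu_q\|\gamma)=q^2V/2-I(q).\tag{7.1}$$
We use four published facts.

- **(F1)** $I'(q)=qM(q)$ (Guo, Shamai, and Verdú (2005)).
- **(F2)** The convolution of two log-concave functions is log-concave (Prékopa (1973)).
- **(F3)** If $T$ is the gradient of a convex function, and $U$ and $T(U)$ are square integrable, then $\mathbb E\|T(U)-U\|^2$ equals the squared $W_2$ distance between their laws (Knott and Smith (1984)).
- **(F4)** $W_2^2\{Q,\mathrm N(m,I_n)\}\le2D\{Q\|\mathrm N(m,I_n)\}$ for every distribution $Q$ (Talagrand (1996)).

**Lemma 2.** *Let $0<h<1$ and $\kappa>0$. There is a convex function $G$, bounded below and of at most quadratic growth, with the following property. Put $Z=\phi_h*e^{-\kappa G}$. If $S$ given $Y=y$ has density $\phi_h(x-y)e^{-\kappa G(x)}/Z(y)$, then $S$ has marginal density $e^G\gamma$.*

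*Proof.* Define
$$Z_G=\phi_h*e^{-\kappa G},\qquad \Psi G=\frac1{1+\kappa}\log\frac{\phi_h*(\mu_1/Z_G)}{\gamma}.$$
The marginal density of $S$ is $e^{-\kappa G+(1+\kappa)\Psi G}\gamma$, so we need a fixed point of $\Psi$. The map $\Psi$ preserves pointwise order, and $\Psi(G+C)=\Psi G+C\kappa/(1+\kappa)$ for constants $C$.

The map also preserves convexity. If $G$ is convex, then $Z_G$ is log-concave by (F2). Since $\mu_1/\gamma$ is a mixture of exponentials, $g=\mu_1/(\gamma Z_G)$ is log-convex. Then
$$\frac{\{\phi_h*(\gamma g)\}(x)}{\gamma(x)}=\int g(x+w)\,e^{-\langle x,w\rangle-\|w\|^2/2}\,\phi_h(w)\,dw$$
is an integral of log-convex functions of $x$, and is log-convex by Hölder's inequality.

Next we find barriers. The function $\Psi0$ is bounded below, because $\phi_h*\mu_1$ is a normal mixture with variance $1+h$. Hence $\Psi(-C)\ge-C$ for large $C$.

For $G_1(x)=\|x\|^2/\{2\kappa(1-h)\}$, the function $Z_{G_1}$ is proportional to $\gamma$. Also $\mu_1(y)/\gamma(y)\le e^{K\|y\|}$, where $K$ bounds $\|\theta\|$. It follows that, for some constant $C'$,
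$$\Psi G_1(x)\le\frac{\|x\|^2/2+K\|x\|+C'}{1+\kappa}.$$
As $\kappa(1-h)<1+\kappa$, the difference $\Psi G_1-G_1$ is bounded above. Hence $\Psi(G_1+C)\le G_1+C$ for large $C$.

The iterates of $\Psi$ started at $-C$ are therefore convex, increasing, and bounded by $G_1+C$. Let $G$ be their limit. Dominated convergence in $Z_G$, followed by monotone convergence in the outer convolution, gives $\Psi G=G$. ∎

**Lemma 3.** *For $L\ge1$ and every finitely supported prior,*
$$\inf_{f\in\mathcal P_L}\mathbb E\|f(Y)-\theta\|^2\le L\int_\nu^1(2q-\nu)M(q)\,dq .$$

*Proof.* Suppose first that $L>1$. Apply Lemma 2 with $\kappa=a/(\nu h)$, and draw $S$ conditionally independently of $\theta$ given $Y$. We let $h\to0$ at the end, with $n$, $L$, and the prior fixed.

*Step 1: the estimator.* Let $T(y)=\mathbb E(S\mid Y=y)$. Differentiation gives
$$T(y)=y+h\nabla\log Z(y),\qquad \nabla T(y)=h^{-1}\mathrm{Cov}(S\mid Y=y).$$
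Since $Z$ is log-concave, the eigenvalues of $\nabla T$ lie in $[0,1]$. Thus
$$f(y)=L\{y-T(y)\}=-Lh\nabla\log Z(y)$$
belongs to $\mathcal P_L$. Moreover, $T$ is the gradient of a convex function, and $\mathbb E\|S-T(Y)\|^2\le nh$.

*Step 2: a variational inequality.* For a square integrable $S'$ defined jointly with $Y$, put
$$J(S')=D(P_{S'}\|\gamma)+\kappa^{-1}\,\mathbb E\,D\{P_{S'\mid Y}\|\mathrm N(Y,hI_n)\}.$$
The divergences of $P_{S'}$ from $P_S$, and of $P_{S'\mid Y}$ from $P_{S\mid Y}$, are nonnegative. The two terms of $J(S')$ are therefore at least
$$\mathbb EG(S')\qquad\text{and}\qquad-\mathbb EG(S')-\kappa^{-1}\mathbb E\log Z(Y),$$
respectively, with equality when $S'=S$. These expectations are finite because $-C\le G\le G_1+C$. Hence $J(S)\le J(S')$.

To construct a competitor, observe that $\partial_q\mu_q+\mathrm{div}(\mu_qm_q)=0$, where $m_q$ is smooth and bounded with bounded spatial derivative. The solution of $dx_q/dq=m_q(x_q)$ with $x_1=Y$ therefore has $x_q\sim\mu_q$. As in Benamou and Brenier (2000), the Cauchy–Schwarz inequality gives
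$$\mathbb E\|x_\nu-Y\|^2\le a\int_\nu^1\mathbb E\|m_q(x_q)\|^2dq=a^2V-a\int_\nu^1M(q)\,dq .$$
Take $S'=x_\nu+\sqrt h\,z'$, with $z'$ an independent standard normal vector. Its expected conditional divergence is $\mathbb E\|x_\nu-Y\|^2/(2h)$. Adding independent noise does not decrease entropy, so $D(P_{S'}\|\gamma)\le D(\mu_\nu\|\gamma)+nh/2$.

The divergence of any distribution from $\mathrm N(y,hI_n)$ is at least the squared distance of its mean from $y$, divided by $2h$. Apply this to $P_{S\mid Y}$, multiply $J(S)\le J(S')$ by $2a$, and use (7.1) and $a+\nu=1$. The result is
$$2aD(P_S\|\gamma)+\nu\,\mathbb E\|T(Y)-Y\|^2\le a\nu V-2aI(\nu)-a\nu\int_\nu^1M(q)\,dq+anh.\tag{7.2}$$
In particular, both terms on the left remain bounded as $h\to0$.

*Step 3: two expressions for the risk.* Since $Y_\nu=Y-a\theta$, we have $T(Y)-Y_\nu=-a\{f(Y)-\theta\}$. Put
$$\Delta=\mathbb E\|T(Y)-Y_\nu\|^2=a^2\,\mathbb E\|f(Y)-\theta\|^2,\qquad c=\mathbb E\langle\theta,T(Y)\rangle=\mathbb E\langle\theta,S\rangle .$$
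Expanding the square gives
$$\Delta=\mathbb E\|T(Y)-Y\|^2+2ac-(2a-a^2)V.\tag{7.3}$$

Given $\theta$, the vector $Y_\nu$ is $\mathrm N(\nu\theta,I_n)$, and $T(Y)=T(Y_\nu+a\theta)$ is the gradient of a convex function of $Y_\nu$. Conditionally on $\theta$, apply (F3), the triangle inequality for $W_2$, and (F4). Minkowski's inequality then yields
$$\sqrt\Delta\le\sqrt{nh}+\sqrt{2H},\qquad H=\mathbb E\,D\{P_{S\mid\theta}\|\mathrm N(\nu\theta,I_n)\}.$$
The mutual information between $\theta$ and $S$ is at most $I(1)$, by the data processing inequality. Consequently
$$H=\mathbb E\,D(P_{S\mid\theta}\|\gamma)-\nu c+\nu^2V/2\le I(1)+D(P_S\|\gamma)-\nu c+\nu^2V/2 .$$
By (7.2), the right side remains bounded as $h\to0$. Therefore
$$\Delta\le2I(1)+2D(P_S\|\gamma)-2\nu c+\nu^2V+o(1).\tag{7.4}$$

*Step 4: cancellation.* Add $\nu$ times (7.3) to $a$ times (7.4). The terms in $c$ cancel, leaving
$$\Delta\le\nu\,\mathbb E\|T(Y)-Y\|^2+2aD(P_S\|\gamma)+2aI(1)-a\nu V+o(1).$$
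By (7.2) and (F1),
$$\Delta\le2a\{I(1)-I(\nu)\}-a\nu\int_\nu^1M(q)\,dq+o(1)=a\int_\nu^1(2q-\nu)M(q)\,dq+o(1).$$
Dividing by $a^2$ proves the lemma for $L>1$.

If $f\in\mathcal P_L$, then $f/L\in\mathcal P_1$ and $\|f/L-\theta\|\le a\|f-\theta\|+\nu\|\theta\|$. Since $M\le V$, the case $L=1$ follows on letting $L\downarrow1$. ∎

*Proof of Theorem 2.* Observing $Y_q$ is equivalent to observing $\theta+z/q$. Hence $M(q)$ is at most the prior average of $R(\theta,\delta_q;1/q)$, and Lemmas 3 and 1 give (4.1).

For priors on $\Theta$ we have $M(q)\le r(\Theta,1/q)$. The latter is monotone in $q$, and so is measurable. The upper bound in (4.2) follows from the same lemmas, with $B$ equal to that bound on $\Theta$ and infinite elsewhere. The lower bound is part 2 of Theorem 1. ∎

The remaining lower bounds use the independent-block spike priors of sparse estimation (see Johnstone (2019)). We keep $\sigma=1$, and put $k(q)=\min\{1,L(q-\nu)_+\}$.

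**Lemma 4.** *Suppose that, under the prior, a block of $N$ coordinates of $\theta$ has one uniformly placed entry equal to $A_N$ and zeros elsewhere, independently of the other coordinates. Let $A_N/\sqrt{2\log N}\to b\in(0,\infty)$. Then the expected loss of any $L$-stable estimator in that block is at least $\{k(1/b)^2-o(1)\}A_N^2$. The remainder does not depend on the estimator or on the other coordinates.*

*Proof.* We may assume $1/b>\nu$. Fix $q\in(\nu,1]$ with $qb<1$. Given the data outside the block, the estimate of the block is an $L$-stable function of the data in it. By part 2 of Theorem 1, its Bayes risk is at least $L^2(q-\nu)^2M(q)$, where $M$ refers to the block alone.

If the nonzero entry is the first, the posterior probability of that position given $Y_q$ is at most
$$\exp\left\{qA_N\left(qA_N+z_1-\max_{2\le i\le N}z_i\right)\right\}.$$
This tends to zero in probability, since $\max_iz_i/\sqrt{2\log N}\to1$ in probability. Thus $M(q)\ge\{1-o(1)\}A_N^2$. Now let $q$ increase to $\min(1,1/b)$. ∎

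*Proof of Theorem 3.* Let $\delta$ have risk at most $B$, and put $\delta_q(y)=\delta(qy)/q$. Then
$$R(\theta,\delta_q;1/q)=q^{-2}R(q\theta,\delta;1)\le q^{-2}B(\theta).$$
Since $\int_\nu^1L(2q-\nu)q^{-2}dq=\overline c(L)$, the first claim follows from (4.1). For star-shaped $\Theta$, take $B$ equal to any constant above $r(\Theta,1)$ on $\Theta$, and infinite elsewhere.

For part 2, fix finitely many numbers $q_j>0$, and let $t=\sqrt{2\log N}$. Let $\Theta_N$ consist of the vectors that have one block of length $N$ for each $j$, in which a single entry equals $t/q_j$ and the others vanish. The uniform prior and Lemma 4 give
$$\liminf_{N\to\infty}\frac{r_L(\Theta_N,1)}{t^2}\ge\sum_j\frac{k(q_j)^2}{q_j^2}.\tag{7.5}$$

Fix $\zeta>0$, and consider hard thresholding at $\lambda=(1+\zeta)t$. The zero coordinates contribute $O(Nte^{-\lambda^2/2})=o(1)$ to its risk. A coordinate of size $v$ contributes at most $1+v^2\,\mathbb P(|v+z_1|\le\lambda)$, and this probability is at most $e^{-\zeta^2t^2/2}$ when $v\ge(1+2\zeta)t$. Uniformly in $\theta\in\Theta_N$ and $0\le u\le1$, the risk at $u\theta$ is therefore at most
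$$t^2\sum_j(u/q_j)^2\,\mathbf 1\{u/q_j<1+2\zeta\}+O(1).\tag{7.6}$$

Take $q_j=e^{j\zeta}$ for the integers $|j|\le\zeta^{-2}$. The sum in (7.6) is then at most $(1+2\zeta)^2/(1-e^{-2\zeta})$. The set $\Theta_N^*=\{u\theta:0\le u\le1,\ \theta\in\Theta_N\}$ is compact and star-shaped, and
$$\liminf_{N\to\infty}\frac{r_L(\Theta_N^*,1)}{r(\Theta_N^*,1)}\ge\frac{1-e^{-2\zeta}}{(1+2\zeta)^2}\sum_j\frac{k(q_j)^2}{q_j^2}.$$
As $\zeta\to0$, the right side converges, as a Riemann sum in $\log q$, to
$$2\int_\nu^\infty k(q)^2q^{-3}dq=\int_\nu^12L^2(q-\nu)q^{-2}dq=\underline c(L).\qquad∎$$

*Proof of Remark 1.* Let the $q_j$ be arbitrary. We have $r(\Theta_N,1/q)=q^{-2}r(q\Theta_N,1)$. Letting $\zeta\to0$ in (7.6) therefore gives
$$\limsup_{N\to\infty}t^{-2}r(\Theta_N,1/q)\le\sum_jq_j^{-2}\,\mathbf 1\{q\le q_j\}.$$
The zero estimator shows that $t^{-2}r(\Theta_N,1/q)\le\sum_jq_j^{-2}$ for all $q$ and $N$. By Fatou's lemma, the upper bound in (4.2) for $L=1$, divided by $t^2$, has limit superior at most $\sum_jq_j^{-2}\min(1,q_j)^2$. This equals the lower bound (7.5), which is also valid for $L=1$. ∎

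*Proof of Proposition 2.* For the lower bound, apply Lemma 4 to $s$ blocks of length $\lfloor p/s\rfloor$, with nonzero entries $bt$. For $b\ge1$ we have $b\,k(1/b)=\{1-(L-1)(b-1)\}_+$, as required.

For the upper bound, let $\lambda=(1+\zeta)t$ and use the firm thresholding rule
$$f_j(y)=\mathrm{sgn}(y_j)\min\{|y_j|,\,L(|y_j|-\lambda)_+\},$$
which belongs to $\mathcal P_L$. The zero coordinates contribute $O(pte^{-\lambda^2/2})=o(s)$ to the risk. We also have $|f_j(y)-y_j|\le g(|y_j|)$, where $g(v)=\{\lambda-(L-1)(v-\lambda)_+\}_+$ is nonincreasing and $(L-1)$-Lipschitz. At a nonzero coordinate the error is thus at most $g(bt)+L|z_j|$. Let $p\to\infty$, and then $\zeta\to0$. ∎

*Proof of Theorem 4.* Let $\pi$ be finitely supported, let $m=\nabla F$ be its posterior mean at noise level $\tau$, and construct $f$ from $m$ by Proposition 1. Fix $\theta$, and put
$$H(w)=F(\theta+w)-\langle\theta,w\rangle,\qquad e_0=m(\theta+\tau z)-\theta,$$
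$$\bar e=\mathbb Ee_0,\qquad d(\theta)=\mathbb E\langle e_0,\tau z\rangle .$$
The function $H$ is convex and Lipschitz, with $\nabla H(\tau z)=e_0$. Averaging its tangent planes gives
$$H(w)\ge\mathbb EH(\tau z)+\langle\bar e,w\rangle-d(\theta)\quad\text{for all }w.\tag{7.7}$$

Write $\xi=\nu\epsilon$, so that $\epsilon\preceq\mathrm N(0,\tau^2I_n)$. Let $e=f(\theta+\xi)-\theta$ and $w=\epsilon-e/(L-1)$. By (2.3), $e\in\partial H(w)$, and so
$$H(\epsilon)\ge H(w)+\|e\|^2/(L-1).$$
Insert (7.7) and take expectations. The convex order gives $\mathbb E\epsilon=0$ and $\mathbb EH(\epsilon)\le\mathbb EH(\tau z)$. Hence
$$\mathbb E\|e\|^2\le(L-1)d(\theta)+\mathbb E\langle\bar e,e\rangle .$$
Using $2\langle\bar e,e\rangle\le\|\bar e\|^2+\|e\|^2$ and $\|\bar e\|^2\le R(\theta,m;\tau)$, we obtain
$$\sup_\xi\mathbb E\|f(\theta+\xi)-\theta\|^2\le2(L-1)d(\theta)+R(\theta,m;\tau).\tag{7.8}$$

Under the prior, with $y=\theta+\tau z$, the error $m(y)-\theta$ is orthogonal to $y-m(y)$. Therefore
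$$\int d(\theta)\,\pi(d\theta)=\mathbb E\langle m(y)-\theta,\,y-\theta\rangle=\mathbb E\|m(y)-\theta\|^2 .$$
The prior average of the right side of (7.8) is thus $2L-1$ times the Bayes risk of $m$, and this Bayes risk is at most that of $\delta$. Lemma 1 gives the first claim.

Every $f\in\mathcal P_L$ satisfies
$$\|f(y)-f(y')\|^2\le L\langle f(y)-f(y'),\,y-y'\rangle ,$$
by strong convexity of (2.1). For $L\le2$, this makes $f(y)-y$ a $1$-Lipschitz function of $y$. Hence
$$\|f(\theta+\xi)-\theta\|\le\|\theta-\theta_0\|+\|f(\theta_0+\xi)-\theta_0\| ,$$
and the second claim follows from Minkowski's inequality. ∎
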